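\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sat}{\mathrm{2SAT}_3}
\newcommand{\even}{\mathrm{EVEN}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf A Nearly Tight Time-Space Tradeoff for Degree-2 Bipartiteness\\[1mm]
and the Linear Space Hypothesis in Linear Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Deciding whether an undirected graph of maximum degree $2$ is bipartite is one of the simplest special cases of 2SAT. We determine its randomized time-space tradeoff up to a doubly logarithmic factor squared. Consider any algorithm that reads the adjacency lists of an $n$-vertex graph by random access, errs with probability at most $1/3$, and uses $S$ bits of work space, where $\log n\le S\le n/C$ for an absolute constant $C$. We prove that it must read $\Omega\bigl(n\log(n/S)/(\log\log(n/S))^2\bigr)$ words, whereas time $O(n\log(n/S))$ suffices with $O(S)$ bits. The lower bound is unconditional and holds for general branching programs. It extends to perfect matching in degree $2$, to planarity in degree $3$, and to $\sat$, the version of 2SAT with at most three occurrences of each variable. Hence the space required to solve $\sat$ in linear time is $\Theta(n)$ bits. This proves the restriction of Yamakami's linear space hypothesis to random-access algorithms running in time $o(n\log n/(\log\log n)^2)$. The hypothesis for all polynomial time bounds remains open.

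\medskip\noindent
{\bf keywords}: 2CNF satisfiability, bipartiteness, linear space hypothesis, time-space tradeoff, branching program, set disjointness
\end{abstract}

\section{Background and a Quick Overview}

\subsection{How Much Space Does 2SAT Need?}

Aspvall, Plass, and Tarjan \cite{APT79} gave a linear-time algorithm for the satisfiability of 2CNF formulas. It keeps a record for every variable, and large savings in memory have proved hard to obtain. The reachability algorithm of Barnes, Buss, Ruzzo, and Schieber \cite{BBRS98} lowers the space only to $n/2^{\Theta(\sqrt{\log n})}$ while keeping the time polynomial.

Yamakami \cite{Yam17} formulated this difficulty as the \emph{linear space hypothesis} (LSH). Let $\sat$ denote the satisfiability problem for 2CNF formulas in which every variable occurs at most three times. LSH states that, for every $\varepsilon<1$, no deterministic polynomial-time algorithm solves $\sat$ on $n$ variables in space $n^{\varepsilon}\,\mathrm{polylog}(n)$. It implies $\mathrm{L}\ne\mathrm{NL}$.

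We ask for which running times the conclusion of LSH can be proved outright, and which formulas force it. Polynomial time does not depend on how the input is accessed, but nearly linear time does. We therefore give algorithms random access to the input, together with the occurrence list of every variable.

\subsection{Earlier Lower Bounds}

Superpolynomial lower bounds are known for restricted graph algorithms. Edmonds, Poon, and Achlioptas \cite{EPA99} proved that node-named jumping automata with space $n^{1-\delta}$ need time $2^{\Omega(\log^2 n)}$ for directed connectivity. Beame et al.\ \cite{BBRRT96} proved tradeoffs for undirected traversal by graph automata. Those machines reach the input only by moving pebbles.

Much less is known about decision problems on unrestricted machines. Building on \cite{BJS01} and on Ajtai's work \cite{Ajt02}, Beame, Saks, Sun, and Vee \cite{BSSV03} proved randomized tradeoffs of the form $T=\Omega\bigl(n\sqrt{\log(n/S)/\log\log(n/S)}\bigr)$ for element distinctness. They also proved $T=\Omega(n\log(n/S))$ for Hamming closeness and for certain quadratic forms over large fields. Recently, Aryanfard et al.\ \cite{AHKNV26} proved bounded-space lower bounds for \emph{dynamic} connectivity, where an answer is due after every update. We know of no earlier superlinear bound on unrestricted machines for deciding a property of a static undirected graph given by adjacency lists.

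\subsection{A Nearly Tight Tradeoff}

Our hard instances are disjoint unions of cycles. Below, time counts probes of $O(\log n)$-bit input words and space counts bits. Section \ref{sec:basic} gives the definitions.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $\log n\le S\le n/C$. Suppose that a randomized branching program with time $T$, space $S$, and error at most $1/3$ decides whether an $n$-vertex graph of maximum degree $2$, given by adjacency lists, is bipartite. Then
\[
T\ \ge\ c\cdot\frac{n\log(n/S)}{(\log\log(n/S))^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For $\log n\le S\le n/2$, a randomized word RAM solves the same problem with error at most $1/3$ in time $O(n\log(n/S))$ using $O(S)$ bits.
\end{theorem}

The cycle-leader algorithms of Fich, Munro, and Poblete \cite{FMP95} give deterministic time $O(n\log n)$ in polylogarithmic space for permutations, and our lower bound holds for that input format too. By contrast, the \emph{connectivity} of a degree-$2$ graph is decided in linear time and logarithmic space by traversing one component.

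\begin{corollary}\label{cor:apps}
With other constants $c,C$, Theorem \ref{thm:lower} also holds for each of the following problems.
\begin{enumerate}
\item $\sat$ on $n$ variables, given by a clause list and occurrence lists.
\item The existence of a perfect matching in a graph of maximum degree $2$, for even $n$.
\item The planarity of a graph of maximum degree $3$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:lsh}
For every fixed $\varepsilon<1$, a bounded-error word RAM that solves $\sat$ in space $n^{\varepsilon}\mathrm{polylog}(n)$ needs time $\Omega(n\log n/(\log\log n)^2)$. When occurrence lists are supplied, $\Theta(n)$ bits are necessary and sufficient for solving $\sat$ in time $O(n)$.
\end{corollary}

\subsection{The Plan of the Proof}

We cut a computation into short blocks and divide the blocks at random between two players, Alice and Bob. This framework comes from \cite{Ajt02,BSSV03}. So does the observation that the cells left unread by one player can be changed without affecting that player's behavior.

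The usual rectangle argument loses many bits for each cell that is private to a player. This is too much for bipartiteness, whose certificates have one bit per vertex. In Section \ref{sec:switch}, we arrange that almost all of the loss falls on Bob. He holds a permutation of $N$ objects and can afford to lose a small fraction of $N\log N$ bits, while Alice loses a small fraction of $N$ bits. Razborov's lemma on set disjointness \cite{Raz92} then applies with constant error.

That argument needs the blocks to see only short parts of most cycles. If all cycles have about the same length $\ell$, an algorithm can traverse most of them in linear time from $O(n/\ell)$ random starting points. In Section \ref{sec:scales}, we therefore mix $\Theta(\log(n/S))$ length scales. An algorithm cannot tell the scale of a cycle before walking around it, so it must divide its effort among the scales. Section \ref{sec:main} combines the two parts by a second-moment calculation.

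\section{Basic Notions and Notation}\label{sec:basic}

We write $[n]=\{1,\ldots,n\}$, take logarithms to base $2$, and let $H$ denote the binary entropy function.

An input is an array of \emph{cells}, each holding $O(\log n)$ bits. A bounded-degree graph has one cell per vertex, listing its neighbors. A formula has one cell per clause and one cell per variable, the latter listing the clauses in which the variable occurs.

A \emph{branching program} is a directed acyclic graph with a start node. Each inner node probes a cell and has one outgoing edge for each possible content. Each sink accepts or rejects. The program has \emph{time} $T$ and \emph{space} $S$ if all paths have length at most $T$ and there are at most $2^S$ nodes. A \emph{randomized} program is a probability distribution over such programs. A polynomial-time word RAM with read-only input, time $T$, and $S\ge\log n$ bits of work space yields a program with time $T$ and space $O(S)$, whatever its instruction set \cite{BC82}.

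A reduction is \emph{local} if it changes the instance size by a constant factor and each new cell is a function of $O(1)$ old cells. Composing a program with a local reduction multiplies its time by a constant and adds $O(\log n)$ to its space.

We work with the following problem $\even_n$, where $n$ is even. The input is a permutation $\varphi$ of $[n]$ all of whose cycles have length at least $3$. For each $v$, one cell holds $\varphi(v)$ and another holds $\varphi^{-1}(v)$. Thus a probe reveals one \emph{arc} $(u,\varphi(u))$. The input is to be accepted iff all of its cycles have even length. Forgetting the directions of the arcs is a local reduction to degree-$2$ bipartiteness.

We need a standard concentration bound and one result from communication complexity.

\begin{lemma}\label{lem:tail}
Let $X_1,\ldots,X_t\in[0,W]$ be adapted to a filtration $(\mathcal F_i)$, and suppose that $\sum_i\E[X_i\mid\mathcal F_{i-1}]\le\mu$ always holds. Then $\Pr[\sum_iX_i>2\mu+Wy]\le e^{-y}$ for all $y\ge0$.
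\end{lemma}

\begin{proof}
Since $e^z\le1+2z$ on $[0,1]$, the variables $\exp\bigl(\sum_{i\le s}(X_i-2\E[X_i\mid\mathcal F_{i-1}])/W\bigr)$ form a supermartingale starting at $1$. Apply Markov's inequality.
\end{proof}

For $N=4m-1$ and $b\in\{0,1\}$, let $\mu_b$ be the uniform distribution on pairs of $m$-element subsets of $[N]$ whose intersection has size $b$.

\begin{lemma}[Razborov \cite{Raz92}]\label{lem:razborov}
There are constants $\alpha,\delta_0\in(0,1]$ such that, for all sufficiently large $N=4m-1$ and all families $\mathcal Y,\mathcal B$ of subsets of $[N]$,
\[
\mu_1(\mathcal Y\times\mathcal B)\ \ge\ \alpha\,\mu_0(\mathcal Y\times\mathcal B)-2^{-\delta_0N}.
\]
\end{lemma}

The symbol $\alpha$ refers to this constant throughout the paper.

\section{Switches, Links, and Rectangles}\label{sec:switch}

\subsection{Cycles That Encode Set Disjointness}\label{sec:gadget}

Fix integers $\ell\ge1$ and $N=4m-1$. We encode parities by two crossing rails, as in the cycle-counting reductions of Verbin and Yu \cite{VY11}.

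A \emph{unit} $u$ has the vertices $(g,z)$ for $0\le g\le\ell$ and $z\in\{0,1\}$, and one extra vertex $*$. It carries bits $\sigma_{u,1},\ldots,\sigma_{u,\ell}$. Its $g$th \emph{switch} consists of the two arcs
\[
(g-1,z)\to(g,z\oplus\sigma_{u,g}),\qquad z\in\{0,1\}.
\]
There is also an arc $(\ell,0)\to *$. \emph{Entrance} $z$ is the vertex $(0,z)$, \emph{exit} $0$ is $*$, and \emph{exit} $1$ is $(\ell,1)$. The \emph{parity} of $u$ is $\bigoplus_g\sigma_{u,g}$.

Take $N$ left units, $N$ right units, and a permutation $\pi$ of $[N]$. Left unit $i$ and right unit $\pi(i)$ form the $i$th \emph{gadget}. Its \emph{link} consists of four arcs, which join exit $z$ of each of the two units to entrance $z$ of the other. Thus $x=(\sigma,\pi)$ defines a union of directed cycles, with $4\ell+6$ vertices in each gadget.

A passage through a unit visits $\ell+2$ vertices if it leaves by exit $0$, and $\ell+1$ vertices otherwise. The cycles of a gadget are therefore as follows.
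\begin{center}
\begin{tabular}{c|c}
parities of the two units & cycle lengths\\ \hline
$(0,0)$ & $2\ell+2$ and $2\ell+4$\\
$(0,1)$ or $(1,0)$ & $4\ell+6$\\
$(1,1)$ & $2\ell+3$ and $2\ell+3$
\end{tabular}
\end{center}
Let $A$ and $B$ be the sets of left and of right units of parity $1$. All cycles are even iff $\pi(A)\cap B=\varnothing$.

Define a distribution $\lambda_b$ on triples $(A,B,\pi)$ by drawing $\pi$ uniformly, drawing $(Y,B)$ independently from $\mu_b$, and setting $A=\pi^{-1}(Y)$. Define $\nu_b$ on inputs $x$ by then drawing $\sigma$ uniformly subject to the parities $(A,B)$. Under $\nu_0$, there are $2m$ cycles of length $4\ell+6$ and $2m-1$ cycles of each of the lengths $2\ell+2$ and $2\ell+4$. Under $\nu_1$, there is an odd cycle.

\subsection{Dividing a Computation between Two Players}

Give the vertices arbitrary fixed names, and allow further fixed cycles. Every cell is then of one of three kinds. It is constant, or it belongs to a switch and depends only on that switch's bit, or it belongs to a link. A link cell in left unit $i$ depends only on $\pi(i)$, and a link cell in right unit $i'$ depends only on $\pi^{-1}(i')$.

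Consider a deterministic program with space $S$ and time $rq$. Split each computation into $r$ consecutive \emph{blocks} of $q$ steps, letting a finished computation stay at its sink. Given $\Gamma\subseteq[r]$, the blocks in $\Gamma$ belong to Alice and the others belong to Bob. On an input $x$,
\begin{itemize}
\item a unit is \emph{exposed} if each of its switches is read in some block of Bob;
\item a link is \emph{exposed} if it is read in some block of Alice.
\end{itemize}
We call $x$ \emph{$\varepsilon$-light} if at most $\varepsilon N$ units and at most $\varepsilon N$ links are exposed.

\begin{proposition}\label{prop:light}
There is an absolute constant $\varepsilon\in(0,1/2)$ such that, if $N$ is sufficiently large, $rS\le\varepsilon N$, and $\ell+1\le N^{\varepsilon}$, then for every such program and every $\Gamma$,
\[
\nu_1(x\text{ is accepted})\ \ge\ \alpha\,\nu_0(x\text{ is accepted and $\varepsilon$-light})-2^{-\varepsilon N}.
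\]
\end{proposition}

The proof needs an asymmetric form of Lemma \ref{lem:razborov}, in the spirit of \cite{MNSW98}. The collision estimate in it is the one familiar from the leftover hash lemma \cite{ILL89}.

\begin{lemma}\label{lem:lopsided}
There is a constant $\delta>0$ such that the following holds for all sufficiently large $N=4m-1$. Let $\MM$ be a set of pairs $(A,B)$ and let $\Pi$ be a set of permutations of $[N]$. Then
\[
\lambda_1(\MM\times\Pi)\ \ge\ \alpha\,\lambda_0(\MM\times\Pi)-2^{-\delta N}\frac{|\Pi|}{N!}-N^{-\delta N}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\delta_0/10$ and $\rho=|\Pi|/N!$. Since $\lambda_0(\MM\times\Pi)\le\rho$, we may assume that $\rho>N^{-\delta N}$.

For $m$-element sets $A$ and $Y$, let $h_A(Y)=\Pr[\pi\in\Pi\mid\pi(A)=Y]$ for a uniform $\pi$. Under $\lambda_b$, the set $A$ is uniform and independent of $(Y,B)$. Given these three sets, $\pi$ is uniform subject to $\pi(A)=Y$. Hence
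\begin{equation}\label{eq:h}
\lambda_b(\MM\times\Pi)=\E_A\,\E_{(Y,B)\sim\mu_b}\bigl[h_A(Y)\,\one[(A,B)\in\MM]\bigr].
\end{equation}

We first bound the second moment of $h$ for independent uniform $A,Y$. Let $\pi,\pi'$ be independent uniform permutations and let $Z$ be the number of cycles of $\pi^{-1}\pi'$. We have $h_A(Y)=\binom Nm\Pr[\pi\in\Pi,\ \pi(A)=Y]$, and so
\[
\E[h^2]=\E\bigl[\one[\pi,\pi'\in\Pi]\cdot|\{A:\pi(A)=\pi'(A)\}|\bigr]
\le\E\bigl[\one[\pi,\pi'\in\Pi]\,2^Z\bigr].
\]
The identity $\E[t^Z]=t(t+1)\cdots(t+N-1)/N!$ gives $\E[N^Z]\le4^N$. Therefore $\Pr[Z>\delta_0N/4]\le4^NN^{-\delta_0N/4}$. Since $\rho^2>N^{-\delta_0N/5}$, for large $N$ we obtain
\[
\E[h^2]\le\rho^22^{\delta_0N/4}+8^NN^{-\delta_0N/4}\le2\rho^22^{\delta_0N/4}.
\]

Let $\theta=\rho\,2^{\delta_0N/2}$. For each $A$ and each $t\in[0,\theta]$, apply Lemma \ref{lem:razborov} to $\{Y:h_A(Y)>t\}\times\{B:(A,B)\in\MM\}$. Integrating over $t$ replaces $h$ by $\min(h,\theta)$, which lies between $h-h^2/\theta$ and $h$. Averaging over $A$ and using (\ref{eq:h}), we get
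\[
\lambda_1(\MM\times\Pi)\ge\alpha\,\lambda_0(\MM\times\Pi)-\E[h^2]/\theta-\theta\,2^{-\delta_0N}.
\]
The two error terms add up to at most $3\rho\,2^{-\delta_0N/4}\le2^{-\delta N}\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:light}]
Choose $\varepsilon<1/2$ with $4\varepsilon+H(\varepsilon)<\delta$. The \emph{key} of an input $x$ consists of the following data:
\begin{enumerate}
\item the sequence $\tau$ of nodes at which the $r$ blocks end;
\item the vector $\mathbf g$, where $g_u$ is the first switch of unit $u$ that Bob does not read, and $g_u=\bot$ if $u$ is exposed;
\item the array $\sigma^-$ obtained from $\sigma$ by erasing the bits $\sigma_{u,g_u}$ with $g_u\neq\bot$;
\item the set $F\subseteq[N]$ of exposed links and the restriction $\pi|_F$.
\end{enumerate}
Let $\mathcal K$ be the set of keys of accepted $\varepsilon$-light inputs. Every input whose key lies in $\mathcal K$ is accepted and $\varepsilon$-light.

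\smallskip\noindent
\emph{(a) Each key defines a rectangle.} Fix $\kappa\in\mathcal K$. At most one bit is erased in each unit, so a completion of $\sigma^-$ is determined by its parities $(A,B)$. We run each block separately, from the node prescribed by $\tau$.

Let $\Pi_\kappa$ consist of the permutations that extend $\pi|_F$ and for which Bob's blocks read no erased switch, end at the nodes prescribed by $\tau$, and produce the vector $\mathbf g$. This condition does not involve the erased bits.

Let $\MM_\kappa$ consist of the parities of those completions of $\sigma^-$ for which Alice's blocks read exactly the links in $F$ and end at the nodes prescribed by $\tau$. This condition involves the permutation only through $\pi|_F$.

By induction on the blocks, the inputs with key $\kappa$ correspond bijectively to $\MM_\kappa\times\Pi_\kappa$. Their $\nu_b$-measure is $w\,\lambda_b(\MM_\kappa\times\Pi_\kappa)$, where $w=2^{-2N(\ell-1)}$. Summing Lemma \ref{lem:lopsided} over $\mathcal K$ gives the desired inequality with the error term
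\begin{equation}\label{eq:error}
2^{-\delta N}\,w\sum_{\kappa\in\mathcal K}\frac{|\Pi_\kappa|}{N!}\ +\ N^{-\delta N}\,w\,|\mathcal K|.
\end{equation}

\smallskip\noindent
\emph{(b) The first term.} Fix $\tau$, $F$, and a permutation $\pi$. Each key with these values of $\tau,F$ and with $\pi\in\Pi_\kappa$ is determined by $(\mathbf g,\sigma^-)$. The completions of $\sigma^-$ form a subcube of $\{0,1\}^{2N\ell}$ of dimension at least $2N-\varepsilon N$. These subcubes are pairwise disjoint, because running Bob's blocks on any completion recovers $\mathbf g$. Hence there are at most $2^{\varepsilon N}/w$ such keys. There are at most $2^{rS}\le2^{\varepsilon N}$ choices of $\tau$ and at most $2^{H(\varepsilon)N}$ choices of $F$. The first term of (\ref{eq:error}) is thus at most $2^{(2\varepsilon+H(\varepsilon)-\delta)N}\le2^{-2\varepsilon N}$.

\smallskip\noindent
\emph{(c) The second term.} Counting the components of a key separately gives
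\[
w|\mathcal K|\le2^{rS}\,(\ell+1)^{2N}\,2^{\varepsilon N}\,2^NN^{\varepsilon N}\le8^NN^{3\varepsilon N}.
\]
The second term of (\ref{eq:error}) is therefore at most $8^NN^{-\varepsilon N}$. For large $N$, the two terms add up to at most $2^{-\varepsilon N}$.
\end{proof}

From now on, $\varepsilon$ denotes the constant of Proposition \ref{prop:light}.

\section{Hiding Cycles among Many Scales}\label{sec:scales}

\subsection{The Hard Distribution}\label{sec:hard}

Let $J$ be a sufficiently large integer, let $W=2^{3J+3}$, and let $n\ge W^6$ be even. Put $M=\lfloor(n-4)/(2J)\rfloor$, so that $M\ge n/(3J)$.

The \emph{scales} are the integers $j$ with $J<j\le3J$. A scale is \emph{low} if $j\le2J$. At scale $j$, we use the construction of Section \ref{sec:gadget} with $\ell_j=2^j$. Its number $N_j$ of gadgets is the largest integer congruent to $3$ modulo $4$ with $N_j(4\ell_j+6)\le M$. Every gadget has at most $W$ vertices. Each scale thus has between $M-4W\ge M/2$ and $M$ vertices, and
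\begin{equation}\label{eq:sizes}
N_j\ge\frac{M}{2W}\ge\frac{n}{W^2},\qquad N_j\ell_j\ge\frac{M}{10}\ge\frac{n}{30J}.
\end{equation}

Draw the data $x_j$ of every scale independently from $\nu_0$. We call the union $G$ of all scales the \emph{hidden graph}. Let $n'$ be its number of vertices, and name these vertices by a uniformly random bijection $\psi$ onto $[n']$. The remaining $n-n'\ge4$ names form one fixed even cycle, and we disregard probes into it. The result is an instance of $\even_n$ that must be accepted.

\subsection{What One Block Can See}

Fix $G$, so that only $\psi$ is random. Consider a decision tree that makes at most $q\le n/W^2$ probes. Note that $qW\le M/32$. We may assume that the tree never probes an arc that it already knows.

The \emph{view} at any moment is the set of named arcs revealed so far. Its connected components are the \emph{pieces}. Each piece is a path or a whole cycle, and its \emph{size} is its number of arcs. A \emph{placement} of the view is an injective map from its names to the vertices of $G$ that sends arcs to arcs. Conditioned on the answers so far, the true placement is uniform among all placements.

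\begin{lemma}\label{lem:place}
Condition on the answers so far and on the placements of all pieces except for one path $P$. For each low scale $j$, the probability that $P$ lies in scale $j$ is at most $4/J$.
\end{lemma}

\begin{proof}
A placement of $P$ is determined by the image of its first vertex, so at most $M$ placements lie in scale $j$. If there is at least one, then $P$ has at most $4\cdot2^{2J}+6$ vertices. It then fits, from any starting vertex, into every cycle of each of the $J-1$ scales $2J+2,\ldots,3J$. The gadgets touched by the other pieces contain at most $qW$ vertices. Hence at least $(J-1)M/2-qW\ge JM/4$ placements are available.
\end{proof}

A \emph{root} is a name that is probed before it appears in the view. A gadget is \emph{spoiled} if it contains at least two roots. Every piece contains a root, so an unspoiled gadget contains at most one piece.

Put $\Lambda=6\log J$, and define the nonincreasing function
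\[
f(d)=\begin{cases}1&\text{if }d\le\Lambda,\\ \Lambda/d&\text{if }d>\Lambda.\end{cases}
\]
A piece of size $s$ in an unspoiled gadget of low scale $j$ has \emph{cost} $s\,f(j-\log s)$. All other pieces have cost $0$. A piece thus pays more per arc when it covers a larger part of its cycle.

\begin{proposition}\label{prop:hide}
For every $y\ge0$, with probability at least $1-3e^{-y}$, the final view satisfies both of the following.
\begin{enumerate}
\item At most $2q^2W/M+y$ gadgets are spoiled.
\item The total cost of the pieces is at most $100\,q\,(\log J)^2/J+2Wy$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Reveal the hidden vertex of each name when that name first appears. A new root is then uniform among at least $n'-2q\ge M$ hidden vertices. At most $qW$ of these lie in gadgets touched earlier. Every spoiled gadget receives such a root. Lemma \ref{lem:tail}, applied to indicator variables with $\mu=q^2W/M$, gives the first claim with failure probability at most $e^{-y}$.

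(2) We treat paths and cycles separately.

Condition on the final view, and let $P$ be a path of size $s$. It can lie in scale $j$ only if $j-\log s\ge-3$. The sum of $f(j-\log s)$ over such low scales is at most
\[
(\Lambda+4)+\Lambda\sum_{i=1}^{J}\frac1i\ \le\ 2\Lambda\log J.
\]
Reveal the placements of the paths one at a time. Charge $s\,f(j-\log s)$ for a path that lands in a low scale $j$, whether or not its gadget is spoiled. By Lemma \ref{lem:place}, the conditional expectation of this charge is at most $8s\Lambda(\log J)/J$. The charges are at most $W$ and the sizes add up to at most $q$. By Lemma \ref{lem:tail}, the paths cost at most $96\,q(\log J)^2/J+Wy$, except with probability $e^{-y}$.

For cycles we follow the probes in order, conditioning only on the answers. Call a path \emph{pure} if it contains exactly one root. A cycle of positive cost arises when a probe at an end of a pure path of some size $s$ closes that path. For this, $s+1$ must be a cycle length of a low scale. Different scales have different cycle lengths, so Lemma \ref{lem:place} bounds the conditional probability of closing by $4/J$. In that event we charge $s+1$, which is at least the cost.

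A pure path is probed at most once at each size. The three cycle lengths of scale $j$ all exceed $2\ell_j+1$ and add up to at most $9\ell_j$. Hence all cycle lengths not exceeding $s+1$ add up to at most $9s$. Pure paths grown from different roots have disjoint arcs. The conditional expectations of the charges therefore add up to at most $36q/J$. By Lemma \ref{lem:tail}, the cycles cost at most $72q/J+Wy$, except with probability $e^{-y}$. Adding the two bounds proves the second claim.
\end{proof}

\section{The Time-Space Tradeoff}\label{sec:main}

\subsection{The Lower Bound}

We give each block to Alice independently with probability
\[
p=J^{-3}=2^{-\Lambda/2}.
\]
A unit escapes exposure if it has a switch all of whose readers belong to Alice. The next lemma shows that this is likely when the pieces in the unit are cheap.

Fix a computation, and apply the notions of Section \ref{sec:scales} to each block separately. Consider a gadget of low scale $j$ that is spoiled in no block. The \emph{load} of one of its switches is the sum of $f(j-\log s)$ over the blocks that read the switch, where $s$ is the size of that block's piece in the gadget. A switch is \emph{good} if its load is less than $1$. A unit of such a gadget is \emph{good} if at least half of its switches are good.

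\begin{lemma}\label{lem:second}
Over the choice of $\Gamma$, a good unit is exposed with probability at most $20p$.
\end{lemma}

\begin{proof}
Write $\ell=2^j$. Let $R_g$ be the set of blocks that read the $g$th switch, and put
\[
X=\sum_{g\text{ good}}p^{-|R_g|}\,\one[R_g\subseteq\Gamma].
\]
If the unit is exposed, then $X=0$. We have $\E[X]\ge\ell/2$ and
\[
\mathrm{Var}[X]=\sum_{g,g'\text{ good}}\bigl(p^{-|R_g\cap R_{g'}|}-1\bigr).
\]

Fix good switches $g,g'$, and put $D=\max\{1,|g-g'|\}$ and $d=\log(\ell/D)$. A block in $R_g\cap R_{g'}$ has a single piece in the gadget, and this piece contains an arc of each of the two switches. It joins them either inside the unit or through the whole of the other unit. In both cases its size is at least $D$, so it contributes at least $f(d)$ to the load of $g$. Consequently $|R_g\cap R_{g'}|\,f(d)<1$.

If $D\ge p^2\ell$, then $d\le\Lambda$ and the intersection is empty. Otherwise it has fewer than $d/\Lambda$ elements, and $p^{-|R_g\cap R_{g'}|}\le2^{d/2}=\sqrt{\ell/D}$. It follows that
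\[
\mathrm{Var}[X]\le\ell\Bigl(\sqrt\ell+2\sum_{1\le D<p^2\ell}\sqrt{\ell/D}\Bigr)\le\ell^{3/2}+4p\ell^2.
\]
Chebyshev's inequality gives $\Pr[X=0]\le4\ell^{-1/2}+16p$. This is at most $20p$, since $\ell\ge2^J\ge J^6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
An isolated vertex can be added to a graph, so it suffices to treat $\even_n$ for even $n$. A majority vote over a constant number of runs lowers the error to $\alpha/8$. This multiplies the time by a constant and adds a constant to the space, so we assume this smaller error.

Let $J$ be the largest integer for which $W=2^{3J+3}$ satisfies
\[
W^{6+\lceil1/\varepsilon\rceil}\le n/S .
\]
Then $J=\Theta(\log(n/S))$, and $J$ is as large as we need if $C$ is large. Below, $o(1)$ denotes a quantity that tends to $0$ as $J\to\infty$, uniformly in $n$ and $S$. Put
\[
r=W^3,\qquad q=\Bigl\lfloor\frac{\varepsilon Jn}{10^5\,r(\log J)^2}\Bigr\rfloor,\qquad k=\frac{rq}{n}.
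\]
Then $k=\Theta(J/(\log J)^2)$, $k\le J$, and $q\le n/W^2$. We assume that the program has time $rq$ and derive a contradiction.

Draw the following independently: a deterministic program from the given distribution, the data $(x_j)_j$ and $\psi$ of Section \ref{sec:hard}, the set $\Gamma$, and a uniformly random low scale $j^*$. We regard $x_{j^*}$ as the input of Section \ref{sec:switch} and all other scales as fixed cycles. Write $N=N_{j^*}$. We claim that $x_{j^*}$ is $\varepsilon$-light with probability at least $1/2$.

\smallskip\noindent
\emph{(a) Exposed units.} The $q$ steps following any node of the program form a decision tree. As in Borodin and Cook \cite{BC82}, we take a union bound over all nodes, using Proposition \ref{prop:hide} with $y=2S$. Except with probability $3\cdot2^Se^{-2S}=o(1)$, its conclusions hold for every block. Fix an outcome of the program, the data, and $\psi$ for which they hold.

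At most $r(2q^2W/M+2S)$ gadgets are spoiled in some block. By (\ref{eq:sizes}), the ratio of this number to any $N_j$ is at most
\[
\frac{4rq^2W^2}{M^2}+\frac{4rSW}{M}\ \le\ \frac{36k^2J^2}{W}+\frac{12J}{W^2}=o(1).
\]

Let $K_j$ be the total cost, over all blocks, of the pieces in scale $j$. A piece of size $s$ meets at most $s$ switches, so the loads in scale $j$ add up to at most $K_j$. Among the gadgets that are never spoiled, at most $2K_j/\ell_j$ units therefore fail to be good. By (\ref{eq:sizes}) and Proposition \ref{prop:hide},
\[
\frac1J\sum_{j\text{ low}}\frac{2K_j}{\ell_jN_j}\ \le\ \frac{60}{n}\sum_jK_j\ \le\ \frac{6000\,k(\log J)^2}{J}+\frac{240\,rWS}{n}\ \le\ 0.06\,\varepsilon+o(1).
\]
By Lemma \ref{lem:second}, the expected number of exposed good units is at most $40pN$. Altogether, over $j^*$ and $\Gamma$, the number of exposed units divided by $N$ has expectation at most $0.06\,\varepsilon+o(1)$.

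\smallskip\noindent
\emph{(b) Exposed links.} Condition on the program, on $G$, and on the named permutation $\varphi$. This fixes the computation, and $\psi$ is uniform among the isomorphisms from $G$ to the named graph. Each hidden arc is thus mapped to a uniformly random arc on a cycle of the same length. For each length that occurs at a scale with $4m-1$ gadgets and parameter $\ell$, there are at least $(2m-1)(2\ell+2)\ge M/18$ such arcs. The expected number of probes to the four arcs of a given link is hence at most $72\,rq/M\le216\,kJ$. The link is exposed with probability at most $216\,kJp\le216/J=o(1)$.

\smallskip
By Markov's inequality, $x_{j^*}$ fails to be $\varepsilon$-light with probability at most $0.06+o(1)$. This proves the claim. Since all cycles are even, the input is both accepted and $\varepsilon$-light with probability at least $1/2-\alpha/8\ge3/8$.

\smallskip\noindent
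\emph{(c) The contradiction.} By (\ref{eq:sizes}), we have $N\ge SW^{4+\lceil1/\varepsilon\rceil}$. Hence $rS\le N/W\le\varepsilon N$ and $\ell_{j^*}+1\le W\le N^{\varepsilon}$. Apply Proposition \ref{prop:light} for every fixed choice of the program, $\psi$, $\Gamma$, $j^*$, and the data of the other scales, and take the average. We find that, when $x_{j^*}$ is drawn from $\nu_1$ instead, the program accepts with probability at least $3\alpha/8-o(1)>\alpha/8$. Every such input contains an odd cycle. This contradicts the error bound.
\end{proof}

\subsection{The Upper Bound}

The algorithm combines sampling at geometric scales, as in the connectivity tester of Goldreich and Ron \cite{GR02}, with landmarks, as in Broder et al.\ \cite{BKRU94}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The algorithm rejects only after walking around an odd cycle. It thus suffices to show that any fixed cycle is traversed with probability at least $2/3$. Put $L=8n/S$.

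\emph{Short cycles.} For each $i\ge0$ with $2^i<L$, choose $\lceil2n/2^i\rceil$ random vertices, one at a time. From each of them, walk without turning back for at most $2^{i+1}$ steps, stopping on returning to the start. This takes time $O(n)$ for each $i$ and uses $O(\log n)$ bits. A cycle with length in $[2^i,2^{i+1})$ is missed with probability at most $e^{-2}$.

\emph{Long cycles.} Find a prime $P\in[n,2n]$ by sampling and trial division. This takes time $o(n)$ and fails with probability at most $1/20$. Choose $a\ne0$ and $b$ uniformly modulo $P$, and put $h(v)=(av+b)\bmod P$. Call $v$ a \emph{landmark} if $h(v)<S$. Since $h$ is injective, an array of $S$ bits can record which landmarks have been visited.

Scan the vertices. At each unvisited landmark, traverse its whole component and mark all landmarks in it. No component is processed twice, so this takes time $O(n)$. A cycle of length at least $L$ contains at least $LS/P\ge4$ landmarks in expectation. The events that different vertices are landmarks are pairwise negatively correlated. By Chebyshev's inequality, the cycle is missed with probability at most $1/4$.

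The total time is $O(n\log L)=O(n\log(n/S))$.
\end{proof}

\section{Three Simple Applications}

\begin{proof}[Proof of Corollary \ref{cor:apps}]
We give local reductions from $\even_n$. Other input sizes are reached by adding a constant number of dummy variables or vertices.

(1) For each $v\in[n]$, introduce variables $v_1,\ldots,v_4$. Writing $w=\varphi(v)$, take the six clauses
\[
\overline{v_1}\vee v_2,\quad\overline{v_2}\vee v_3,\quad\overline{v_3}\vee v_4,\quad\overline{v_4}\vee v_1,\quad v_1\vee w_3,\quad\overline{v_2}\vee\overline{w_4}.
\]
Every variable occurs exactly three times. The first four clauses give the copies of $v$ a common value. The last two make this value differ from that of $w$. Hence the formula is satisfiable iff all cycles are even. Store the clauses of $v$ at six fixed positions. Each of these cells depends only on $\varphi(v)$, and the occurrence list of a copy of $v$ depends only on $\varphi^{-1}(v)$.

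(2) A disjoint union of cycles has a perfect matching iff every cycle is even.

(3) Take the vertex set $[n]\times\{0,1\}$. Join $(v,0)$ to $(v,1)$, and join $(v,z)$ to $(\varphi(v),1-z)$ for both values of $z$. An even cycle becomes a prism, which is planar. An odd cycle becomes a M\"obius ladder with at least three rungs, which contains a subdivision of $K_{3,3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lsh}]
Both lower bounds follow from Corollary \ref{cor:apps}(1), after raising $S$ to $\log n$ if necessary. In particular, $T=O(n)$ forces $n/S=O(1)$.

The upper bound uses standard space-efficient graph search (see, e.g., \cite{EHK15}). The implication graph has bounded degree, and the occurrence lists give its edges in both directions. A depth-first search needs $O(1)$ bits per literal: a visited mark, the local index of the parent edge, and the local index of the next edge to try. The reverse finishing order can be listed in linear time by traversing the stored forest in preorder, taking roots and children in reverse order.

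A second search, on the reversed graph and in this order, visits the strongly connected components in topological order. Set a literal to false if it is visited before its negation. By \cite{APT79}, this assignment satisfies the formula whenever the formula is satisfiable. One scan of the clauses completes the algorithm.
\end{proof}

\section{A Short Discussion and Open Questions}

We have proved the conclusion of LSH only for running times slightly below $n\log n$. Theorem \ref{thm:upper} shows that, against randomized algorithms, unions of cycles cannot give much more. We close with four questions.

\begin{enumerate}
\item Is the randomized time complexity of degree-$2$ bipartiteness exactly $\Theta(n\log(n/S))$? We lose one factor of $\log J$ because Alice receives only a $J^{-3}$ fraction of the blocks. We lose another in the harmonic sum of Proposition \ref{prop:hide}.

\item Does undirected $s$-$t$ connectivity in degree $3$ require linear space in linear time? Our argument uses the fact that the cycles are isolated and have no distinguished vertex.

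\item Does $\sat$ require time $n^{1+\Omega(1)}$ on random-access machines with space $n^{1-\Omega(1)}$? Dividing the blocks between two players seems inadequate once every cell is read much more than $\log n$ times.

\item Our inputs have $\Theta(n\log n)$ bits, and our bounds count probes of words. Is there a bound for $\sat$ that is superlinear in the bit length when each probe returns a single bit?
\end{enumerate}

\end{document}
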